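# Sharp Constants for Locally Differentially Private Sparse Vector Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse vector mean estimation, each of $n$ users holds a vector in $[-1,1]^d$ with at most $k$ non-zero coordinates, and a server estimates the mean under local differential privacy. The order of the optimal error is known. We ask for its leading constant.

For every $k$ and $\epsilon$, we determine the asymptotically exact $L_\infty$ error for non-negative vectors, and the exact mean square error of unbiased mechanisms. For signed vectors over a superpolynomially large universe, the optimal $L_\infty$ error is the same. In mean square, however, signs have a price. It tends to $\pi/e$ for large $k$ and small $\epsilon$, and to $2$ for large $\epsilon$. We compute it exactly for every $k$ and every $\epsilon\ge2.7$, using a new sharp inequality for sums of symmetric random variables. Our mechanisms send $O(k\log d)$ bits and need no computational assumption.

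## 1 Introduction

Many tasks in federated analytics reduce to averaging sparse vectors, since a user visits few of all possible URLs and rates few of all possible movies. Zhou, Wang, Chan, Fanti and Shi [1] studied this problem for $k$-sparse vectors in $[-1,1]^d$. Under user-level $\epsilon$-local differential privacy (LDP) with $\epsilon=O(1)$, they showed that the optimal $L_\infty$ error is $\widetilde\Theta(\epsilon^{-1}\sqrt{k/n})$. Their client hashes each coordinate to a random sign, forms the signed sum of its entries, and releases that sum with noise.

**Constants in sparse aggregation.** Later mechanisms [2, 3] removed a logarithmic factor, and they now compete on constants. A constant factor in the variance is the same factor in the number of users that a deployment needs. The lower bounds in [1, 2] cannot tell whether further improvement is possible. We therefore ask:

> *What is the exact optimal error of $k$-sparse aggregation, and are random signs the right hash values?*

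### 1.1 Our Contributions and Results

We consider non-interactive mechanisms with pure user-level LDP. The parameters $k\ge1$ and $\epsilon>0$ are arbitrary but fixed, and $d\to\infty$. We call inputs in $[0,1]^d$ *unsigned* and inputs in $[-1,1]^d$ *signed*. The answers involve two constants $V^+$ and $V^\pm$ that depend only on $k$ and $\epsilon$ (Definition 5).

**Theorem 1 (Optimal error).**

(a) *The optimal mean square error (MSE) of an unbiased mechanism is $(1+o(1))V^+/n$ for unsigned inputs and $(1+o(1))V^\pm/n$ for signed inputs.*

(b) *If $\ln d=o(n)$, the optimal $L_\infty$ error for unsigned inputs is asymptotically*
$$\sqrt{\frac{V^+}{2n}}\left(\sqrt{\ln d}+\sqrt{\ln\min(d,\sqrt n)}\right).$$

(c) *For signed inputs, the optimal $L_\infty$ error is asymptotically $\sqrt{V^+\ln d/(2n)}$ if $\ln n=o(\ln d)$ and $\ln d=o(n)$. It is asymptotically $\sqrt{2V^\pm\ln d/n}$ if $d^2\ln d=o(n)$.*

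*The upper bounds use $O(k\log d)$ bits per client. The lower bounds allow public coins and unlimited communication, and those in (b) and (c) allow biased estimators. The unsigned lower bounds hold for binary inputs.*

**Theorem 2 (Unsigned constant).** *For every $k$ and $\epsilon$,*
$$V^+=\min_{0<p\le 1/(2k)}\frac{\big(e^\epsilon-(e^\epsilon-1)(1-p)^k\big)^2}{(e^\epsilon-1)^2\,p(1-p)^{2k-1}}.$$

Let $K_q$ be a sum of $k$ independent variables, each equal to $+1$ with probability $q/2$, to $-1$ with probability $q/2$, and to $0$ otherwise.

**Theorem 3 (Signed constant).**

(a) *For every $k$ and every $\epsilon\ge2.7$, we have $V^\pm=4k^2q$, where $q$ solves $\mathbf E(|K_q|-\frac12)_+=1/(e^\epsilon-1)$.*

(b) *For every $\epsilon$, as $k\to\infty$,*
$$\frac{\pi}{2\sinh^2(\epsilon/2)}-o(1)\le\frac{V^\pm}{k}\le\frac{\pi}{2\sinh^2(\epsilon/2)}+\frac\pi2+o(1).$$

If $k\to\infty$ and then $\epsilon\to0$, these formulas give $V^+\sim2ek/\epsilon^2$ and $V^\pm\sim2\pi k/\epsilon^2$. In that limit, the large-universe problem of [1] has optimal error $\epsilon^{-1}\sqrt{ek\ln d/n}$. If instead $\epsilon\to\infty$, then $V^+\sim4ke^{-\epsilon}$ and $V^\pm\sim8ke^{-\epsilon}$.

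**Table 1. Comparison with prior work.** Entries are $n\cdot\mathrm{MSE}$ in units of $k/\epsilon^2$, for large $k$ and small $\epsilon$. The first three rows are calculated from the mechanisms' descriptions.

| Name | Unsigned | Signed |
|---|---|---|
| Zhou et al. [1], failure probability $\beta$ | $16\ln(4n/\beta)$ | $16\ln(4n/\beta)$ |
| Collision [2] | $6.75$ | $13.5$ |
| Random signs with bias correction (cf. [3]) | $2\pi\approx6.28$ | $2\pi$ |
| **Our upper and lower bounds** | $2e\approx5.44$ | $2\pi$ |

**What remains open.** For $\epsilon<2.7$ we have a variational formula and bounds for $V^\pm$, but no closed form. We also do not determine the signed $L_\infty$ constant between the two regimes of Theorem 1(c).

## 2 Technical Roadmap

### 2.1 Warmup: Choosing the Hash Values

Let a hash function $s$ take values with any law $Z$ of mean $0$ and variance $1$. The client reports $s$ itself, and favors by a factor $e^\epsilon$ those $s$ that correlate well with its input. For small $\epsilon$, the resulting variance is about $4k^2/(\epsilon\,\mathbf E|S|)^2$, where $S$ is a sum of $k$ independent copies of $Z$.

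**Strawman: random signs.** These give $\mathbf E|S|\approx\sqrt{2k/\pi}$, as does every fixed law when $k$ grows.

**Sparse hash values.** A standardized Bernoulli variable with parameter $1/(2k)$ gives the larger value $\sqrt{2k/e}$. This law is asymmetric, whereas unbiased estimation of signed inputs calls for a symmetric one. That restriction is the price of signs.

Over a very large universe, the $L_\infty$ error comes from locating the popular coordinates. This is an unsigned task, so the price disappears.

### 2.2 Our Lower Bound

Every message of an arbitrary randomizer defines a hash law through its posterior mean. This bounds the information in the message with no loss in the constant. For $L_\infty$ error, we plant many popular coordinates and one of intermediate popularity. Two counting arguments show that the server can reliably treat the intermediate coordinate neither as popular nor as absent.

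### 2.3 Additional Related Work

**Exact optimality under LDP.** Sharp mean square constants are known for one unsigned item per user [4, 5], where $V^+=4e^\epsilon/(e^\epsilon-1)^2$. The optimal unbiased randomizer is also known for unit vectors [6].

Our mechanism uses the threshold reweighting of PrivUnit [7] and the seed reweighting of Feldman and Talwar [8]. Its Bernoulli instance is a version of PrivSet [9], so Theorems 1 and 2 establish the optimality of that design. Our hard distributions extend those of Bassily and Smith [10] and of [1]. The sum of two square roots in Theorem 1(b) parallels the threshold for Gaussian support recovery [11].

**Extremal inequalities.** Theorem 2 uses a bound on the degree variance of a hypergraph (Proposition 8), which we do not claim as new. Ahlswede and Katona [12] solved the graph case, a recent preprint [13] treats every rank, and Li and Prokhorov [14] state the corresponding bound for i.i.d. sums. The appendix gives an independent analytic proof. The extremal law there is asymmetric for $k\ge2$, and the bound does not determine $V^\pm$. For that we prove Theorem 9.

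## 3 Preliminaries and Definitions

Client $i$ holds a $k$-sparse vector $v_i$, and $\bar v=\frac1n\sum_iv_i$. Given any public coins, the clients independently send messages $z_i=\mathcal Q_i(v_i)$. The server then outputs $\hat v$.

**Definition 4 (User-level LDP).** A mechanism is $\epsilon$-LDP if $\Pr[\mathcal Q_i(v)\in A]\le e^\epsilon\Pr[\mathcal Q_i(v')\in A]$ for all $i,v,v',A$ and all values of the public coins.

A mechanism is *unbiased* if $\mathbf E\hat v=\bar v$ on every input configuration. Its MSE is the worst-case value of $\frac1d\mathbf E\|\hat v-\bar v\|_2^2$.

The optimal $L_\infty$ error is *asymptotically $E$* if the following holds for every $\xi>0$. Some mechanism has error at most $(1+\xi)E$ with probability $1-o(1)$, uniformly over inputs, and no mechanism does so with $(1-\xi)E$.

**Definition 5 (Hash laws).** A *hash law* is a finitely supported $Z$ with mean $0$ and variance $1$. Let $S$ be a sum of $k$ independent copies of $Z$, and let $t(Z)>0$ be the unique solution of
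$$t=(e^\epsilon-1)\,\mathbf E(S-t)_+.$$
Put $V_Z=k^2/t(Z)^2$. Let $V^+$ be the infimum of $V_Z$ over all hash laws, and $V^\pm$ its infimum over symmetric hash laws.

For any random variable $f\in[1,e^\epsilon]$ and $t=t(Z)$, we have $\mathbf E[f(S-t)]\le-t+(e^\epsilon-1)\mathbf E(S-t)_+=0$. Hence
$$\mathbf E[fS]\le t(Z)\,\mathbf Ef,\quad\text{with equality for }f=e^{\epsilon\mathbb 1[S>t(Z)]}.\tag{1}$$

## 4 Sparse Vector Mean Estimation

### 4.1 Algorithm

Fix a hash law $Z$, symmetric if the inputs are signed, and let $t=t(Z)$. Let $\mathcal H$ be a $(k+1)$-wise independent family of functions on $[d+k]$ whose values have law $Z$.

To construct $\mathcal H$, compose polynomials of degree at most $k$ over a field of size $2^{\lceil\log_2(d+k)\rceil}$ with a map from the field to $\mathbb R$. This requires rounding the probabilities of $Z$, symmetrically when needed, and standardizing again. The rounding changes $V_Z$ by $o(1)$, and we suppress it. A member of $\mathcal H$ takes $O(k\log d)$ bits to describe.

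**Algorithm 1.**

*Client $i$:*

1. Round each $v_{i,x}$ to $\operatorname{sgn}(v_{i,x})$ with probability $|v_{i,x}|$, and to $0$ otherwise.
2. Put ones in some of $k$ dummy coordinates, to obtain a vector $u$ with exactly $k$ non-zero entries.
3. Sample $s_i\in\mathcal H$ with probability proportional to $e^{\epsilon\mathbb 1[\langle s_i,u\rangle>t]}$, and send it.

*Server:* for a coordinate $x$, compute $\hat v_x=\frac{k}{tn}\sum_is_i(x)$.

Rejection sampling performs step 3 with at most $e^\epsilon$ expected trials.

### 4.2 Privacy Analysis

For uniform $s\in\mathcal H$, the variable $\langle s,u\rangle$ has the law of $S$ for every $u$. The normalizing constant in step 3 therefore does not depend on $u$. So steps 2 and 3 are $\epsilon$-LDP, and mixing over the rounding in step 1 preserves this.

### 4.3 Utility Analysis

**Lemma 6.** *The variable $Y_{i,x}=ks_i(x)/t$ is bounded by a constant, has mean $v_{i,x}$, and has second moment at most $V_Z(1+e^\epsilon|v_{i,x}|)$.*

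*Proof.* Condition on $u$. If $u_x=0$, then $(k+1)$-wise independence shows that $s_i(x)$ still has law $Z$. If $u_x\ne0$, then (1) and exchangeability give $\mathbf E[u_xs_i(x)]=t/k$, and reweighting multiplies the second moment by at most $e^\epsilon$. Now average over $u$. ∎

Thus the estimator is unbiased, with MSE at most $V_Z(1+e^\epsilon k/d)/n$. Taking $V_Z$ close to its infimum proves the upper bounds in Theorem 1(a).

For the rest of this section assume $\ln d=o(n)$, fix a small $\xi>0$, and write $\tau_m=\sqrt{2V_Z\ln m/n}$.

**Lemma 7.** *For any fixed set of at most $m\le d$ coordinates, with probability $1-o(1)$ all of their errors are at most $\tau_m+\xi\tau_d$.*

*Proof.* Fix $\eta>0$. At most $k/\eta$ coordinates have $\frac1n\sum_i|v_{i,x}|>\eta$. Chebyshev's inequality handles these, since $\sqrt n\tau_d\to\infty$. For the others, Bernstein's inequality and a union bound give failure probability at most
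$$2m\exp\left(-\frac{(\sqrt{\ln m}+\xi\sqrt{\ln d})^2}{1+e^\epsilon\eta+o(1)}\right).$$
This is $o(1)$ if $\eta$ is small enough in terms of $\xi$ and $\epsilon$. ∎

**Unsigned inputs.** Let $r=\min(d,\sqrt n)$, and call $x$ *heavy* if $\bar v_x>\xi\tau_d$. For large $d$ there are at most $r$ heavy coordinates. Apply Lemma 7 to the heavy coordinates and to all coordinates.

If $\hat v_x>(1+2\xi)\tau_d$, then $x$ is heavy, and the server outputs $\hat v_x$. Otherwise $\bar v_x\in[0,\tau_r+(1+3\xi)\tau_d]$, and the server outputs the midpoint of this interval. In both cases the error is at most $(\tau_d+\tau_r)/2+2\xi\tau_d$.

**Signed inputs, small universe.** Lemma 7 with a symmetric $Z$ gives error at most $(1+\xi)\tau_d$.

**Signed inputs, large universe.** Suppose $\ln n=o(\ln d)$. Run the unsigned algorithm on the $k$-sparse vector $(v_i^+,v_i^-)\in[0,1]^{2d}$ of positive and negative parts. Call $x$ heavy if $\frac1n\sum_i|v_{i,x}|>\xi\tau_d$. There are at most $\sqrt n$ heavy coordinates. By Lemma 7, all $2d$ estimates have error at most $(1+2\xi)\tau_d$, and both estimates of each heavy $x$ have error at most $2\xi\tau_d$.

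The server takes the difference of the two estimates for $x$. It clips the difference to $[-\tau_d/2,\tau_d/2]$ unless one of the estimates exceeds $(1+3\xi)\tau_d$. There are three cases.

- A non-heavy $x$ falls under the clipping rule and has error at most $(\frac12+\xi)\tau_d$.
- A heavy $x$ exempt from clipping has error at most $4\xi\tau_d$.
- Any other heavy $x$ has $|\bar v_x|\le(1+5\xi)\tau_d$, and hence error at most $(\frac12+9\xi)\tau_d$.

This proves all upper bounds in Theorem 1.

## 5 Evaluation of the Constants

### 5.1 Unsigned Inputs

**Proposition 8.** *Let $X_1,\dots,X_k$ be i.i.d. on a finite set $\Omega$, and let $F:\Omega^k\to[0,1]$ be permutation invariant. Put $\deg(\omega)=\mathbf E[F\mid X_1=\omega]$. Write $\mathbf EF=1-(1-p)^k$ with $p\in[0,1]$, and let $p_*=\min(p,\frac1{2k})$. Then*
$$\operatorname{Var}(\deg(X_1))\le p_*(1-p_*)^{2k-1}.$$

*Proof of Theorem 2.* For a hash law $Z$, take $F=\mathbb 1[S>t(Z)]$. By (1), Cauchy–Schwarz and Proposition 8,
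$$\frac{t(Z)}k=\frac{(e^\epsilon-1)\mathbf E[Z_1F]}{1+(e^\epsilon-1)\mathbf EF}\le\frac{(e^\epsilon-1)\sqrt{p_*(1-p_*)^{2k-1}}}{e^\epsilon-(e^\epsilon-1)(1-p_*)^k}.$$
Conversely, fix $p_*\le1/(2k)$ and let $Z$ be a standardized Bernoulli$(p_*)$ variable. Apply (1) with $f=e^\epsilon$ if some summand takes the larger value, and $f=1$ otherwise. This gives the reverse inequality. ∎

### 5.2 Signed Inputs

**Theorem 9.** *Let $X_1,\dots,X_k$ be i.i.d. symmetric variables of variance $q$, with $kq\le0.16$. Then*
$$\mathbf E\left(|X_1+\dots+X_k|-\tfrac12\right)_+\le\mathbf E\left(|K_q|-\tfrac12\right)_+.$$

*Proof.* Write $X=\sum_iX_i$, $\lambda=kq$ and $m(q)=\mathbf E(|K_q|-\frac12)_+$. Let $\operatorname{dist}(x)$ be the distance from $x$ to $\mathbb Z$. We use the identity
$$\left(|x|-\tfrac12\right)_+=\tfrac12x^2-\tfrac12\operatorname{dist}(x)^2-T(x),\qquad T(x)=\sum_{j\ge1}\left(|x|-j-\tfrac12\right)_+.$$
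Put $\Theta(p)=\mathbf ET(K_p)=kp/2-m(p)$. The theorem is then equivalent to
$$\Theta(q)-\mathbf ET(X)\le\tfrac12\mathbf E\operatorname{dist}(X)^2.\tag{2}$$
We bound the left side by convexity and the right side by a characteristic function.

**Derivatives of $\Theta$.** Let $Lg(j)=\frac12(g(j+1)+g(j-1))-g(j)$. The values of $LT(j)$ are $0,\frac14,\frac12$ for $|j|=0$, $|j|=1$ and $|j|\ge2$, respectively. Hence $L^2T\le\frac14$ on $\mathbb Z$.

Let $K'$ and $K''$ denote $K_p$ with one and two summands removed. Differentiating in $p$ gives $\Theta'=k\,\mathbf E\,LT(K')$ and $\Theta''=k(k-1)\,\mathbf E\,L^2T(K'')$. Since $\Theta(0)=\Theta'(0)=0$,
$$\Theta''(p)\le k^2/4,\qquad\Theta'(p)\le k^2p/4,\qquad\Theta(p)\le k^2p^2/8.\tag{3}$$

**Truncation.** Let $w=\mathbf E(|X_1|-\frac32)_+$. Clipping each $X_i$ to $[-\frac32,\frac32]$ lowers $\mathbf E(|X|-\frac12)_+$ by at most $kw$ and lowers $q$ by at least $3w$. By (3), $m'\ge k/3$ on $[0,q]$. It therefore suffices to treat $|X_i|\le\frac32$.

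**The convex term.** Put $B_i=\operatorname{sgn}(X_i)\mathbb 1[|X_i|>\frac12]$, $D_i=X_i-B_i$ and $K=\sum_iB_i$. Then $|D_i|=\operatorname{dist}(X_i)$. Define
$$p=\mathbf EB_1^2,\qquad b=\mathbf E[B_1D_1],\qquad\sigma=\mathbf ED_1^2.$$
Thus $q=p+2b+\sigma$, $b^2\le p\sigma$, and $K$ has the law of $K_p$.

At an integer $j$ we have $T'(j)=j-\operatorname{sgn}j$, so $\frac12(T'(j+1)-T'(j-1))=2LT(j)$. Convexity of $T$ and symmetry of the $X_i$ now give
$$\mathbf ET(X)\ge\mathbf ET(K)+k\,\mathbf E[T'(K)D_1]=\Theta(p)+2b\,\Theta'(p).$$
By Taylor's theorem and (3),
$$\Theta(q)-\mathbf ET(X)\le\sigma\Theta'(p)+\frac{k^2}8(q-p)^2\le\frac{k^2}8\left(2q\sigma-\sigma^2+4b^2\right).$$

If $\sigma\le9q/82$, then $\sqrt p\le\sqrt q+\sqrt\sigma\le\frac43\sqrt q$, and the last bound is at most $\frac{41}{36}\lambda k\sigma$. For larger $\sigma$, use $T\ge0$ and $\Theta(q)\le\lambda^2/8$. In both cases, with $\zeta=\min(k\sigma,9\lambda/82)\le0.018$,
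$$\Theta(q)-\mathbf ET(X)\le\tfrac{41}{36}\lambda\zeta\le0.183\,\zeta.\tag{4}$$

**The periodic term.** Let $c=\mathbf E\cos2\pi X_1$. Since $2\operatorname{dist}(x)\le|\sin\pi x|\le\pi\operatorname{dist}(x)$, we have $1-2\pi^2q\le c\le1-8\sigma$.

We claim that $c^k\le e^{-8\zeta}$. This is clear if $c\ge0$ or $k$ is odd. Otherwise $k\ge2$ and $|c|\le\pi^2\lambda-1<0.6$, which also suffices. By symmetry, $\mathbf E\cos2\pi X=c^k$. Hence
$$\tfrac12\mathbf E\operatorname{dist}(X)^2\ge\frac{1-c^k}{4\pi^2}\ge\frac{2\zeta(1-4\zeta)}{\pi^2}\ge0.188\,\zeta.$$
Together with (4), this proves (2). ∎

*Proof of Theorem 3(a).* The formula for $\Theta'$ shows that $m$ is strictly increasing. By (3), $m(0.16/k)\ge0.0768>1/(e^{2.7}-1)$. So the stated $q$ exists and satisfies $kq\le0.16$.

For a symmetric hash law $Z$, Theorem 9 applied to $\sqrt qZ$ gives $(e^\epsilon-1)\mathbf E(\sqrt qS-\frac12)_+\le\frac12$. Thus $t(Z)\le1/(2\sqrt q)$, with equality for the symmetric hash law on $\{0,\pm q^{-1/2}\}$. ∎

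*Proof of Theorem 3(b).* For symmetric $Z$, the equation for $t=t(Z)$ reads
$$t\coth(\epsilon/2)=\mathbf E\max(|S|,t).$$
For random signs the right side is at least $\mathbf E|S|\sim\sqrt{2k/\pi}$. This gives the upper bound.

For the lower bound, let $G$ be an independent centered Gaussian with $\mathbf E|G|=t$. Then $\max(|x|,t)\le\mathbf E|x+G|$. Given $\xi>0$, there is $s_0>0$, independent of $Z$, such that $\mathbf E\cos sZ\ge1-s^2/2\ge e^{-(1+\xi)s^2/2}$ for $0\le s\le s_0$. Apply the classical formula $\mathbf E|Y|=\frac2\pi\int_0^\infty(1-\mathbf E\cos sY)s^{-2}ds$ to $Y=S+G$, and split the integral at $s_0$. This yields
$$t\coth(\epsilon/2)\le\sqrt{2(1+\xi)k/\pi+t^2}+\frac4{\pi s_0}.$$
Hence $t^2\le\frac2\pi(1+\xi+o(1))\,k\sinh^2(\epsilon/2)$, uniformly in $Z$. ∎

**Remark.** Theorem 3(a) needs some restriction on $\epsilon$. For $k=2$, symmetric three-point hash laws give $\mathbf E|S|\le\frac43\sqrt{2/3}<1.09$. Fine discretizations of the uniform law give $\mathbf E|S|\to2/\sqrt3>1.15$, so they do better for small $\epsilon$.

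## 6 Lower Bound

**Notation.** Let $P_0$ be uniform on the vectors with exactly $k$ non-zero entries. These entries equal $1$ in the unsigned case and $\pm1$ in the signed case. Let $V$ be $V^+$ or $V^\pm$ accordingly, and let $\mu$ be the mean of $P_0$. For fixed public coins, define
$$h_i(z)=\frac dk\,\mathbf E_{P_0}[v_i-\mu\mid z_i=z]\in\mathbb R^d,\qquad\gamma=\prod_{j=1}^{k-1}\left(1-\frac jd\right).$$

**Lemma 10.** *For almost every $z$, we have $\|h_i(z)\|_\infty\le e^\epsilon$ and $\frac1d\|h_i(z)\|_2^2\le1/(\gamma^2V)$.*

*Proof.* By privacy, the likelihood of $z$ is proportional to a function $f(v)\in[1,e^\epsilon]$. This gives the first bound.

Put $h=h_i(z)$, $\bar f=\mathbf E_{P_0}f$ and $H^2=\|h\|_2^2/d$, and assume $H>0$. Draw independent uniform indices $J_1,\dots,J_k\in[d]$. Let $\sigma_1,\dots,\sigma_k$ be independent random signs in the signed case, and ones otherwise. The variables $Z_l=\sigma_lh_{J_l}/H$ follow a hash law. This law is symmetric in the signed case. In the unsigned case it is centered because $\sum_jh_j=0$.

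If the indices are distinct, then $v=\sum_l\sigma_le_{J_l}$ has law $P_0$, and we set $f^*=f(v)$. Otherwise we set $f^*=\bar f$. Then $\mathbf Ef^*=\bar f$ and
$$\mathbf E[f^*S]=\mathbf E[(f^*-\bar f)S]=\frac\gamma H\,\mathbf E_{P_0}\big[(f-\bar f)\langle h,v\rangle\big]=\gamma\bar fkH.$$
By (1), $\gamma kH\le t(Z)\le k/\sqrt V$. ∎

### 6.1 Mean Square Error

Draw the inputs independently from $P_0$, and put $w=\mathbf E\|v_1-\mu\|_2^2\in[k-k^2/d,k]$. For an unbiased mechanism,
$$w=\mathbf E\Big\langle\hat v-\mu,\sum_i(v_i-\mu)\Big\rangle=\frac kd\,\mathbf E\Big\langle\hat v-\mu,\sum_ih_i(z_i)\Big\rangle.$$
Given the coins, the vectors $h_i(z_i)$ are independent and centered. Cauchy–Schwarz and Lemma 10 therefore give $\mathbf E\|\hat v-\mu\|_2^2\ge(w/k)^2\gamma^2Vd/n$. Unbiasedness also gives $\mathbf E\|\hat v-\bar v\|_2^2=\mathbf E\|\hat v-\mu\|_2^2-w/n$. Hence
$$n\cdot\mathrm{MSE}\ge(1-k/d)^2\gamma^2V-k/d.$$
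This completes the proof of Theorem 1(a).

### 6.2 $L_\infty$ Error

Put $\tau_m=\sqrt{2V\ln m/n}$ and $r=\min(d,\sqrt n)$. We prove the lower bound $(\tau_d+\tau_r)/2$. We assume $\ln d=o(n)$ in the unsigned case and $d^2\ln d=o(n)$ in the signed case. The large-universe signed bound follows from the unsigned one.

**Hard distributions.** Fix a small $\xi>0$ and set
$$\ell=\left\lfloor\min(d,1/\tau_d)^{1-\xi}\right\rfloor,\qquad\beta=(1-\xi)\tau_d,\qquad\alpha=\beta+(1-\xi)\tau_\ell.$$
Then $\ell\to\infty$, $\ell=o(d)$ and $\ell\alpha\to0$. Also $\ln\ell\ge(1-\xi)\ln r-o(\ln d)$, so $\alpha\ge(1-O(\xi))(\tau_d+\tau_r)$.

For $\theta\in[0,\alpha]^d$ with at most $\ell$ non-zero entries, define
$$P_\theta(v)=P_0(v)\left(1+\tfrac dk\langle\theta,v-\mu\rangle\right).$$
This is a distribution, because $\|\theta\|_1\to0$ in the unsigned case and $d\alpha\to0$ in the signed case. Its mean is $\mu+\frac{d-k}{d-1}\big(\theta-\frac{\|\theta\|_1}d\mathbf 1\big)$ in the first case and $\theta$ in the second.

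Let $\Pr_\theta$ refer to i.i.d. inputs from $P_\theta$. Each coordinate of an input has second moment $o(1)$. By Bernstein's inequality, with probability $1-o(1)$,
$$\|\bar v-\mu-\theta\|_\infty=o(\tau_d).\tag{5}$$

**Change of measure.** Fix the coins. Call $j$ *ordinary* if $I_j:=\sum_i\mathbf E_{P_0}h_{i,j}^2\le(1+\xi)n/V$. By Lemma 10 and Markov's inequality, at least a $\xi/3$ fraction of the coordinates is ordinary.

Suppose $\theta$ and $\theta'$ differ only at an ordinary $j$, by the amount $\Delta=(1-\xi)\tau_m$, where $m\in\{\ell,d\}$. We claim that, uniformly over events $A$,
$$\Pr\nolimits_\theta[A]\le m^{1-\xi/2}\Pr\nolimits_{\theta'}[A]+o(1).\tag{6}$$

Under $\Pr_\theta$, message $i$ has density $1+\langle\theta,h_i\rangle=1+o(1)$ relative to its law under $\Pr_0$. Write the ratio of its densities under $\theta'$ and $\theta$ as $1+R_i$. Under $\Pr_\theta$, the $R_i$ are independent, centered and uniformly $o(1)$, and $\sum_i\mathbf ER_i^2=(1+o(1))\Delta^2I_j$.

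The log-likelihood ratio $-\sum_i\ln(1+R_i)$ therefore has mean $(1+o(1))\Delta^2I_j/2\le(1-\xi+o(1))\ln m$ and variance $O(\ln m)$. By Chebyshev's inequality it exceeds $(1-\xi/2)\ln m$ with probability $o(1)$. This proves (6).

**Counting.** Choose a uniform set $T\subset[d]$ of size $\ell-1$ and a uniform $j\notin T$. Use $\theta=\alpha\mathbf 1_T+\beta e_j$, and let $\widehat T=\{x:\hat v_x>\mu_x+\alpha/2\}$. If (5) holds and the error is at most $(1-\xi)\alpha/2$, then $\widehat T$ equals $T$ or $T\cup\{j\}$. We show that each outcome is unlikely when $j$ is ordinary.

- Compare $\theta$ with $\theta'=\alpha\mathbf 1_T$. For fixed $T$, the events $\widehat T=T\cup\{j\}$ are disjoint as $j$ varies. By (6),
$$\Pr[j\text{ ordinary},\ \widehat T=T\cup\{j\}]\le\frac{d^{1-\xi/2}}{d-\ell+1}+o(1)=o(1).$$

- Compare $\theta$ with $\theta'=\alpha\mathbf 1_U$, where $U=T\cup\{j\}$. For fixed $U$, the index $j$ is uniform in $U$, and the events $\widehat T=U\setminus\{j\}$ are disjoint. By (6),
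$$\Pr[j\text{ ordinary},\ \widehat T=T]\le\frac{\ell^{1-\xi/2}}{\ell}+o(1)=o(1).$$

These bounds are uniform in the coins. So the error exceeds $(1-\xi)\alpha/2$ with probability at least $\xi/3-o(1)$, and the same holds for some fixed input configuration. Since $\xi$ is arbitrary, Theorem 1 follows. ∎

## Appendix: Proof of Proposition 8

Notation in this appendix is local. The argument combines a Margulis–Russo derivative formula with the quantile parametrization used in transport proofs of the Prékopa–Leindler inequality.

**Reduction.** Put $x_0=1-\frac1{2k}$. It suffices to prove, for all $F$ and all laws of $X_1$, that
$$\operatorname{Var}(\deg)\le(1-x_0)x_0^{2k-1}.\tag{7}$$
Indeed, suppose $p<1/(2k)$ and let $\vartheta=x_0/(1-p)$. Scale all probabilities by $\vartheta$, add a point of mass $1-\vartheta$, and set $F=1$ whenever that point occurs. The new mean of $1-F$ is $x_0^k$. So (7) gives $\vartheta^{2k-1}\mathbf E(1-\deg)^2\le x_0^{2k-1}$ for the original degree function. Dividing by $\vartheta^{2k-1}$ and subtracting $(1-p)^{2k}$ gives the proposition.

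For $k=1$, (7) is trivial. Assume $k\ge2$.

**Conditions at a maximizer.** Maximize $\kappa^2=\operatorname{Var}(\deg)$ over $F$ and over laws on $\Omega$. Discard null points and assume $\kappa>0$. Put $Z_i=(\deg(X_i)-\mathbf EF)/\kappa$ and $S=\sum_iZ_i$. By Cauchy–Schwarz and maximality,
$$k\kappa=\mathbf E[SF]\le\mathbf E[S\,\mathbb 1[S>0]]\le k\kappa.$$
Equality holds throughout, so we may replace $F$ by $\mathbb 1[S>0]$ without changing the $Z_i$. With $\rho=\mathbf EF$, every atom $z$ of $Z_1$ satisfies
$$\mathbf E[F\mid Z_1=z]=\rho+\kappa z,\qquad(k-1)\,\mathbf E[Z_2F\mid Z_1=z]=\kappa\left(k-\tfrac12-\tfrac12z^2\right).\tag{8}$$
To obtain the second identity, differentiate $\operatorname{Var}(\deg)$ in the mass of $\omega$, holding $F$ fixed. The derivative is
$$\deg(\omega)^2+2(k-1)\,\mathbf E[\deg(X_2)F\mid X_1=\omega]-2k\rho\deg(\omega),$$
and it must be constant in $\omega$. Substitute the first identity, and find the constant by averaging.

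**The case $k=2$.** By (8), for consecutive atoms $z<z'$, the interval $(-z',-z]$ has mass $\kappa(z'-z)$ and conditional mean at its midpoint. Thus every gap between atoms of $-Z_1$ contains an atom of $Z_1$, and conversely. It follows that each such interval contains exactly one atom, at its midpoint.

The two supports are therefore disjoint and interlace in an arithmetic progression. Up to reflection, the atoms are $(\frac{2m-1}4-j)\delta$ for $0\le j<m$, where $m\ge2$. Those with $j\ge1$ have mass $\kappa\delta$. Mean zero and variance one then force
$$\kappa=\frac{(2m-1)^2}{8\sqrt3\,m(m-1)}\le\frac9{16\sqrt3},$$
which is (7). From now on $k\ge3$.

**Ordering the atoms.** Order the atoms so that each is farthest from the conditional mean of itself and the later atoms. Write $Z_i=z(T_i)$, where the $T_i$ are independent $\mathrm{Exp}(1)$ variables and the step function $z$ visits the atoms in this order. Let the last step begin at $u_*$. Define
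$$b(u)=\mathbf E[Z_1\mid T_1>u],\quad y=z-b,\quad w=e^{-u}y^2,\quad W=e^{-u}\operatorname{Var}(Z_1\mid T_1>u),$$
$$C=e^{-u}\Big(k-\tfrac12+\int_0^uy^2\Big),\qquad a=C-\tfrac w2,\qquad N=C+\tfrac W2.$$
Then $b'=-y$, $W'=-w$, $C'=w-C$ and $N'=-a$. Also $W(0)=1$, $W(u_*)=0$ and $N(0)=k$.

During each step, $b$ moves away from the current atom. Hence
$$|z(u')-b(u)|\le|y(u)|\quad\text{for all }u'\ge u.\tag{9}$$
In particular $W\le w$, and $|y|$ is bounded away from zero on $[0,u_*)$.

Regard $F$ as a function of $Z_1,\dots,Z_k$, and put
$$D_u=\mathbb 1[T_1>u]\big(F(z(u),Z_2,\dots,Z_k)-F(Z_1,\dots,Z_k)\big).$$
By (9) and the monotonicity of $F$, we have $y(u)D_u\ge0$. Let $Q$ be the measure on $(U,T_1,\dots,T_k)$ with density $y(u)D_u/\kappa$ relative to $du\otimes\Pr$. By (8), $U$ has density $w$, so $Q$ is a probability measure. Again by (8), the density of $T_1$ at $u$ is
$$e^{-u}\int_0^uy(r)\big(z(r)-z(u)\big)\,dr=e^{-u}\Big(\int_0^uy^2-\tfrac12b^2+zb\Big).$$
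Since $y(u)-\int_0^uy=z(u)$, Fubini's theorem gives $\int y(u)\,\mathbf E_{T_1}D_u\,du=\mathbf E_{T_1}[Z_1F]$. By (8), the densities of $T_2,\dots,T_k$ therefore sum to $e^{-u}(k-\frac12-\frac12z^2)$. Consequently
$$\sum_iQ(T_i\in du)=a(u)\,du,\qquad\sum_iQ(T_i>u)=N(u).\tag{10}$$
In particular $a\ge0$.

**A monotone path.** On $[0,u_*)$, put $\alpha=a/w$ and $\lambda=N/w$. For $s\in(0,1)$, let $g_s(u)$ be a quantile of the Gamma law with shape $\alpha+1$ and rate $\lambda$. We take the $s$-quantile if $y(u)>0$, and the $(1-s)$-quantile otherwise. With a dot denoting $\partial_s$,
$$\frac{\dot g_s}y\,g_s^\alpha e^{-\lambda(g_s-1)}=J(u):=\frac{\Gamma(\alpha+1)e^\lambda}{\lambda^{\alpha+1}|y|}.$$

Set $g_s=1$ from $u_*$ on. Give each $T_i$ the hazard rate $g_s$, and let $\rho(s)$ be the resulting mean of $F$. The likelihood ratio of each $T_i$ is $\Lambda_s(u)=g_s(u)\exp(-\int_0^u(g_s-1))$. The parameters $\alpha$, $\lambda$ and $1/\lambda$ are bounded, so we may differentiate under the integral:
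$$\dot\rho(s)=k\int\dot g_s(u)\,\mathbf E\Big[D_u\prod_i\Lambda_s(T_i)\Big]du=k\kappa\,\mathbf E_Q\Big[\frac{\dot g_s(U)}{y(U)}\prod_i\Lambda_s(T_i)\Big].$$
Jensen's inequality and (10) give $\dot\rho(s)\ge k\kappa\exp(\int_0^{u_*}w\ln J)$. Since $0\le\rho(s)\le1$, integrating over $s$ yields
$$k\kappa\le\exp\Big(-\int_0^{u_*}w\ln J\Big).\tag{11}$$

**Evaluating the integral.** Put $K=N/W$, and define $R(\alpha,K)=\phi(\alpha)-\alpha\psi(K)$, where
$$\phi(\alpha)=\ln\Gamma(\alpha+1)+\alpha-\left(\alpha+\tfrac12\right)\ln\left(\alpha+\tfrac12\right)-\tfrac12\ln2,\qquad\psi(K)=-2\ln\left(1-\tfrac1{2K}\right)-\tfrac1K.$$
Direct substitution gives
$$w\ln J=w\phi(\alpha)+\frac{W+w}2-C\ln\frac NC+\frac w2\ln\frac{2e^{-u}}N.$$
Let $\Psi=\frac W2\ln\frac{2e^{-u}}N+C\ln\frac NC$. The differential equations above give $w\ln J+\Psi'=wR(\alpha,K)$. Moreover $\Psi(u_*)=0$ and $e^{-\Psi(0)}=\sqrt{k/2}\,x_0^{k-1/2}$. By (11), inequality (7) follows once we show $\int_0^{u_*}wR\ge0$.

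Since $w\ge W$ and $a=N-(W+w)/2$, we have $0\le\alpha\le K-1$. Hence $K'=\frac wW(K-\alpha)\ge\frac wW$, and so $K\ge k+\ln(1/W)$.

The function $\phi$ is concave, because $\sum_{j\ge1}(\alpha+j)^{-2}<1/(\alpha+\frac12)$. It is increasing, because $\phi'(\infty)=0$, and $\phi(0)=0$. The power series of $\psi$ shows that $\psi(K)$ and $(K-1)\psi(K)$ decrease for $K\ge2$. Thus $R(K-1,K)$ increases for $K\ge2$, and $R(\alpha,K)\ge\min(0,R(K-1,K))$. We also need five values:
$$R(2,3)>-0.007,\quad R(\tfrac52,\tfrac72)>0.002,\quad R(3,4)>0.009,\quad R(1,3)>0.013,\quad R(\tfrac12,4)>0.024.$$

For $k\ge4$, these show that $R\ge0$ everywhere, and we are done.

For $k=3$, they show that $R\ge-0.007$ everywhere and that $R\ge0$ once $W\le e^{-1/2}$. Suppose $R<0$ at some time $u_0$. Then $W(u_0)>e^{-1/2}$ and $\alpha(u_0)>1$. The quantity $\alpha y^2=e^ua$ is constant on each step, and by (9) it can only jump upward. Also by (9), $|y(u)|\le2|y(u_0)|$ for $u\ge u_0$. So $\alpha\ge\frac14$ from time $u_0$ on.

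When $W\le e^{-1}$, we therefore have $K\ge4$ and $\frac14\le\alpha\le K-1$. Concavity then gives $R\ge0.009$. Since $w\,du=-dW$,
$$\int_0^{u_*}wR\ge0.009\,e^{-1}-0.007\,(1-e^{-1/2})>0.$$
This proves (7), and with it Proposition 8. ∎
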